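\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\numberwithin{equation}{section}

\begin{document}

\title[Real zeros for a non-real external source]{Large $n$-limit for Gaussian matrices with a non-real external source: real zeros of the mean characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Random matrices, external source, multiple Hermite polynomials, heat flow, real zeros}

\begin{abstract}
Let $W$ be an $n\times n$ GUE matrix with entries of variance $1/n$. Let $A$ have eigenvalues $a,0,-a$, where $\pm a$ have equal multiplicity and $0$ has limiting proportion $t\in[0,1)$. The mean characteristic polynomial of $A+W$ keeps real coefficients when $a$ becomes imaginary. We find an explicit $\beta(t)>0$ such that, for large $n$, all its zeros are real if $a^2>-\beta(t)$, while a positive proportion are non-real if $a^2<-\beta(t)$. On the critical curve the limiting density of zeros has edge exponent $1/3$, $1/4$ or $1/2$, according as $t<1/5$, $t=1/5$ or $t>1/5$. We also prove that the flow $e^{-s\partial^2/2}$ makes every real polynomial of degree $n$ with zeros in the unit disk real-rooted by time $s=(8+o(1))/n$, and that $8$ is best possible.
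\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

The Gaussian ensemble with Hermitian external source $A$ is the measure
\[
\frac1{Z_n}e^{-n\operatorname{Tr}(M^2/2-AM)}dM
\]
on $n\times n$ Hermitian matrices. It is the law of $A+W$, where $W$ is a GUE matrix with entries of variance $1/n$. Write $H_s=e^{-s\partial^2/2}$ for the backward heat flow on polynomials. If $p$ is the characteristic polynomial of $A$, then
\begin{equation}\label{mean}
\mathbb E\det(x-A-W)=H_{1/n}p(x),
\end{equation}
and this is a multiple Hermite polynomial \cite{bk1,bk3}. Both sides are polynomials in the entries of $A$, so (\ref{mean}) holds for every complex matrix $A$.

Bleher and Kuijlaars \cite{bk2} analyzed a source with two eigenvalues. Xu, Fan and Chen \cite{xfc} took the eigenvalues $a,0,-a$ with multiplicities $n_1,n_2,n_1$. With $b=a^2$ and $n=2n_1+n_2$, the first entry of the solution of their Riemann--Hilbert problem is
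\begin{equation}\label{P}
P_{n_1,n_2,n_1}=H_{1/n}\big[\xi^{n_2}(\xi^2-b)^{n_1}\big].
\end{equation}
For $n_2/n\to t$ their spectral curve is
\begin{equation}\label{curve}
\xi^4-z\xi^3+(1-b)\xi^2+bz\xi-tb=0 .
\end{equation}
Critical points of $z(\xi)$ collide where
\[
\Delta_c=8b^3-(9t+15)b^2+(108t^2-90t+6)b+1-9t
\]
vanishes. The discriminant of $\Delta_c$ with respect to $t$ is a constant multiple of $(b-3)(5b+1)^3$.

The first factor gives the hypothesis $a^2>3$ of \cite{xfc}. The second is not used there, since it vanishes at an imaginary value of $a$. But (\ref{P}) has real coefficients for all real $b$, so we may ask how negative $b$ can be before its zeros leave the real axis. The root $b=-1/5$ turns out to be the junction of the two arcs that make up the answer. Put
\begin{equation}\label{beta}
\beta(t)=\max_{y\ge1}\varphi(y),\qquad \varphi(y)=\frac ty+\frac{(1-t)(y-1)}{(y+1)^2}.
\end{equation}
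We check in Section 3 that $\beta(t)=t$ for $t\ge1/5$, and that for $t\le1/5$ the graph of $\beta$ is
\begin{equation}\label{param}
t=\frac{r^2(3-r)}{6r^2+3r+1},\qquad \beta=\frac{3r-1}{6r^2+3r+1},\qquad 1\le r\le3 .
\end{equation}
On this arc $\Delta_c$ vanishes at $b=-\beta(t)$. Note that $\beta(0)=1/8$. Our results are as follows.

\begin{theorem}\label{thm1}
Fix $b\in\R$, and let $n\to\infty$ with $n_2/n\to t\in[0,1)$.

(a) If $b>-\beta(t)$, all zeros of $P_{n_1,n_2,n_1}$ are real for large $n$.

(b) If $b<-\beta(t)$, there is $\eps>0$ such that, for large $n$, at least $\eps n$ zeros satisfy $|\im x|>\eps$.
\end{theorem}

The straight part of the threshold comes from a statement valid in every degree.

\begin{theorem}\label{thm2}
Let $m,k\ge0$ be integers and let $c_1,\dots,c_k\le m+1$ be real. Then $H_1\big[\xi^m\prod_{j=1}^k(\xi^2+c_j)\big]$ has only real zeros. In particular, so does $P_{n_1,n_2,n_1}$ whenever $b\ge-(n_2+1)/n$.
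\end{theorem}

\begin{theorem}\label{thm3}
In the setting of Theorem \ref{thm1}, let $-\beta(t)\le b<0$. The normalized zero counting measures of $P_{n_1,n_2,n_1}$ converge weakly to a measure on $\R$ with a continuous density $\rho$. If $b=-\beta(t)$ and $x_+$ is the largest point of its support, then for some $C>0$
\[
\rho(x)\sim C(x_+-x)^{\gamma}\quad\text{as }x\uparrow x_+,\qquad
\gamma=\begin{cases}1/3,&t<1/5,\\ 1/4,&t=1/5,\\ 1/2,&t>1/5.\end{cases}
\]
\end{theorem}

The case $t=0$ is asymptotically extremal among all sources with real characteristic polynomial and given spectral radius.

\begin{theorem}\label{thm4}
Let $\Lambda_n$ be the infimum of the times $s\ge0$ such that $H_sp$ has only real zeros for every real polynomial $p$ of degree $n$ with all zeros in the closed unit disk. Then
\[
\lim_{n\to\infty}n\Lambda_n=8 .
\]
In particular, if $\alpha<1/\sqrt8$ and $n\ge n_0(\alpha)$, then (\ref{mean}) has only real zeros for every real matrix $A$ of spectral radius at most $\alpha$.
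\end{theorem}

De Bruijn's strip theorem \cite{db}, recalled in Section 2, gives $\Lambda_n\le1$. The closest earlier work is that of H\"ofert, Jalowy and Kabluchko \cite{hjk}. They describe the limiting zero distribution of heat-evolved powers of a fixed polynomial through an implicitly selected saddle point. Hall, Ho, Jalowy and Kabluchko \cite{hhjk} found the time at which the limiting distribution collapses onto $\R$ for random polynomials with independent coefficients. Those are statements about limit measures. Theorems \ref{thm1}(a) and \ref{thm4} control every zero, and the latter is uniform in the polynomial. The zeros of $H_1[\xi^mq]$ for a fixed polynomial $q$ were studied by Dur\'an \cite{du}. In Theorem \ref{thm2} the bound does not depend on the degree of $q$.

Several ideas come from elsewhere. Bercovici and Voiculescu \cite{bv} discovered that small real-symmetric analytic perturbations of the semicircular $R$-transform still define probability measures. Br\'ezin and Hikami \cite{bh} used complex sources to produce degenerate saddle points. Lemma \ref{sheet} applies an argument of Biane \cite{bi} after a conformal change of variable, and the induction for Theorem \ref{thm2} is modelled on Heilmann and Lieb \cite{hl}.

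Our theorems concern the zeros of (\ref{mean}), not the eigenvalues of the non-Hermitian matrix $A+W$. We do not decide whether $\Lambda_n\le8/n$ for every $n$, or whether all zeros are real on the arc (\ref{param}) itself.

\section{Differential Equations}

Throughout, $p_n$ is a real monic polynomial of degree $n$, and $n$ may run along a subsequence. We assume that the zeros lie in a fixed disk $|\lam|\le\alpha$ and that their normalized counting measures $\mu_n$ converge weakly to $\mu$. Thus $\mu$ is invariant under complex conjugation. Put
\[
P_n(x,s)=H_{s/n}p_n(x),\qquad P_n=P_n(\cdot,1),\qquad z(\xi)=\xi+\int\frac{d\mu(\lam)}{\xi-\lam}.
\]
For the polynomials (\ref{P}), the last equation is (\ref{curve}) solved for $z$.

We use two classical facts. The first is de Bruijn's theorem \cite{db}: if a real polynomial $p$ has its zeros in $|\im x|\le d$, then $H_sp$ has its zeros in $(\im x)^2\le\max(d^2-s,0)$ for $s\ge0$. In particular, real-rootedness persists as $s$ increases.

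The second is that the zeros of $P_n$ lie in $|x|\le\alpha+2$. Indeed, $P_n(x)$ is symmetric and multi-affine in the zeros of $p_n$. If it vanishes, the Grace--Walsh--Szeg\H o theorem \cite{rs} gives $\lam$ with $|\lam|\le\alpha$ and $H_{1/n}[(\xi-\lam)^n](x)=0$. Then $x-\lam$ is a zero of a scaled Hermite polynomial and lies in $[-2,2]$.

Commuting $H_1$ with multiplication by the variable gives
\begin{equation}\label{rec}
H_1[\xi f]=(x-\partial_x)H_1f,\qquad\text{hence}\qquad xH_1f=H_1[\xi f+f'] .
\end{equation}
We also have the scaling rule
\begin{equation}\label{scale}
H_{1/n}\big[p(\sqrt s\,\xi)\big](x)=(H_{s/n}p)(\sqrt s\,x).
\end{equation}
For (\ref{P}), multiplying the time by $s$ therefore amounts to replacing $b$ by $b/s$.

\begin{proposition}\label{burgers}
(a) Let $\nu$ be a weak limit point of the normalized zero counting measures of $P_n$, and put $\omega(x)=x-\int(x-y)^{-1}d\nu(y)$. Then $\omega(z(\xi))=\xi$ for large $|\xi|$.

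(b) If $\eps>0$ and $P_n(\cdot,1+\eps)$ has only real zeros, then the zeros $x_j$ of $P_n$ satisfy $\frac1n\sum_j(\im x_j)^2\le\eps$.
\end{proposition}

\begin{proof}
(a) The function $G=\partial_xP_n/(nP_n)=\sum_{k\ge0}m_k(s)x^{-k-1}$ satisfies
\[
\partial_sG+G\,\partial_xG=-\frac1{2n}\partial_x^2G .
\]
This expresses $m_k'$ as a polynomial in $m_0,\dots,m_{k-2}$ and $1/n$. So the $m_k$ converge to the coefficients of the unique formal solution of $\partial_sG+G\partial_xG=0$ with initial value $G_0(\xi)=z(\xi)-\xi$. That solution satisfies $G(\xi+sG_0(\xi),s)=G_0(\xi)$. Take $s=1$.

(b) The discriminant of $P_n(\cdot,s)$ is a polynomial in $s$. It is not identically zero, because after rescaling $P_n(\cdot,s)$ tends to a Hermite polynomial as $s\to\infty$. Outside finitely many times we thus have $\dot x_j=\frac1n\sum_{k\ne j}(x_j-x_k)^{-1}$, and so
\[
\frac d{ds}\,\frac1n\sum_j(\im x_j)^2=-\frac1{n^2}\sum_{j\ne k}\frac{(\im x_j-\im x_k)^2}{|x_j-x_k|^2}\ge-1 .
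\]
Integrate over $[1,1+\eps]$.
\end{proof}

\section{Spectral Curve and Its First Sheet}

Write $\xi=u+iv$, and let $\C_+$ be the open upper half-plane. Define
\[
F(\xi)=\int\frac{d\mu(\lam)}{(u-\lam)^2+v^2},\qquad
\Phi(u,v)=\int\log\big|(u-\lam)^2+v^2\big|\,d\mu(\lam)-v^2 .
\]
Off the support of $\mu$ the function $F$ is real, and
\begin{equation}\label{F}
\im z(\xi)=v\,(1-F(\xi)),\qquad z'(u)=1-F(u),\qquad \frac{\partial\Phi}{\partial(v^2)}=F-1 .
\end{equation}

For $0<R\le R'$ let
\[
B=\{\xi:\ |u|\le R,\ |\xi|\le R'\},\qquad v_B(u)=\sqrt{R'^2-u^2}.
\]
We call $(\mu,B)$ \emph{admissible} if $\mu$ is supported in the interior of $B$ and the following conditions hold.
\begin{itemize}
\item[(A1)] $F>1$ on $\partial B$.
\item[(A2)] $\Phi(u,v)\le\Phi(u,v_B(u))$ for $|u|\le R$ and $0\le v\le v_B(u)$.
\item[(A3)] For $|u|\le R$, the function $v\mapsto F(u+iv)-1$ has exactly one zero in $(v_B(u),\infty)$, and this zero is simple.
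\end{itemize}
The first condition alone determines the structure of the first sheet. Let $E$ be the closure of $\C_+\setminus B$.

\begin{lemma}\label{sheet}
Suppose that $\mu$ is supported in the interior of $B$ and that (A1) holds. Put $x_+=\min_{[R,\infty)}z$ and $x_-=\max_{(-\infty,-R]}z$. Then $x_-<x_+$. For $x\in[x_-,x_+]$ the equation $z(\xi)=x$ has exactly one solution $\xi(x)$ in $E$. It lies outside $B$ and is continuous in $x$. Moreover:

(a) If $x_-<x<x_+$, then $\im\xi(x)>0$ and $z'(\xi(x))\notin(-\infty,0]$.

(b) The points $\xi(x_\pm)$ are real, $\pm\xi(x_\pm)>R$, and there $z'=0$ and $\pm z''>0$.
\end{lemma}

\begin{proof}
Let $\psi(g)=g+O(1/g)$ map $\C_+$ conformally onto $\C_+\setminus B$. It extends to a homeomorphism of the closures and takes a closed interval $J$ onto the upper half of $\partial B$. On $\R\setminus J$ it is analytic with $\psi'>0$. Since $\re\psi$ is nondecreasing on $\R$, the bounded harmonic function $\re(\psi(g+\delta)-\psi(g))$ is nonnegative for every $\delta>0$. As $\psi'(\infty)=1$, it follows that $\re\psi'>0$ in $\C_+$.

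Let $Z=z\circ\psi$, so that $Z(g)=g+O(1/g)$. By (\ref{F}) and (A1), $\im Z$ is negative in the interior of $J$ and zero on the rest of $\R$. Hence
\[
Z(g)=g+\int_J\frac{d\sigma(y)}{g-y},
\]
where $\sigma$ has a continuous density that is positive in the interior of $J$. Put $S(g)=\int|g-y|^{-2}d\sigma(y)$. Then $\im Z=(1-S)\im g$ in $\C_+$.

On $\R\setminus J$ we have $S=1-Z'$, which exceeds $1$ near $J$ by (A1). Also $S$ decreases strictly to $0$ as we move away from $J$. So there is exactly one point $g_\pm$ on each side of $J$ with $S=1$. There $Z'=0$, $\pm Z''>0$ and $Z(g_\pm)=x_\pm$. On all of $(g_-,g_+)$ we have $S>1$, with $S=\infty$ in the interior of $J$.

Since $S$ decreases strictly in $\im g$, the set $\{S=1\}$ in $\C_+$ is a graph over $(g_-,g_+)$ joining $g_-$ to $g_+$. On it $|1-Z'|<S=1$, so $\re Z'>0$. Thus $Z$ is real and strictly increasing along the graph. The only other points of $\overline{\C_+}$ where $Z$ is real are the real points outside the interior of $J$. Among these only $g_\pm$ give values in $[x_-,x_+]$. Finally, on the graph $z'=Z'/\psi'$ is a quotient of two numbers with positive real part, which gives (a).
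\end{proof}

We now turn to the source with three eigenvalues. Let $c=-b>0$, so that
\begin{equation}\label{mu}
\mu=t\delta_0+\tfrac{1-t}2\big(\delta_{i\sqrt c}+\delta_{-i\sqrt c}\big).
\end{equation}
In the variables $y=|\xi|^2/c$ and $w=u^2/c$,
\begin{equation}\label{phi2}
cF=\varphi(y,w):=\frac ty+\frac{(1-t)(y-1)}{(y-1)^2+4w},\qquad \varphi(y,y)=\varphi(y).
\end{equation}
Put $\chi(y)=y^2(3-y)/(y+1)^3$. Then
\[
\varphi'(y)=\frac{1-t}{y^2}\Big(\chi(y)-\frac t{1-t}\Big),\qquad \chi'(y)=\frac{6y(1-y)}{(y+1)^4},
\]
with $\chi(1)=1/4$ and $\chi(3)=0$. If $t\ge1/5$, the maximum in (\ref{beta}) is therefore at $y=1$, and $\beta=t$. If $t<1/5$, it is at a unique point $r\in(1,3]$, with $\varphi''(r)<0$ and $\beta>t$. Solving $\chi(r)=t/(1-t)$ gives (\ref{param}). For $c=\beta$ the derivative $z'$ then has a double zero at $\sqrt{cr}$, so $\Delta_c=0$.

\begin{lemma}\label{three}
Let $0\le t<1/5$ and $t<c<\beta(t)$. Then (\ref{mu}) is admissible with $R^2=cr$ and $R'^2=3c$.
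\end{lemma}

\begin{proof}
The cubic $y(y+1)^2(\beta-\varphi(y))$ has a double zero at $r$. Comparing leading and constant terms gives
\[
(\beta y-t)(y+1)^2-(1-t)y(y-1)=(y-r)^2(\beta y-t/r^2).
\]
Since $(y-1)^2+4r=(y+1)^2-4(y-r)$, it follows that
\[
y\big((y-1)^2+4r\big)\big(\varphi(y,r)-\beta\big)=(y-r)\big[4(\beta y-t)-(y-r)(\beta y-t/r^2)\big].
\]
For $r\le y\le3$ we have $\beta y-t\ge\beta(y-r)$ and $\beta y-t/r^2\le3\beta$. Hence
\begin{equation}\label{side}
\varphi(y,r)\ge\beta,\qquad r\le y\le3 .
\end{equation}
This gives (A1) on the vertical sides of $B$. It also gives (A1) on the arcs, because $\varphi(3,w)$ decreases in $w$.

As $c<\beta$, condition (A2) follows once we show that
\[
D(y,w)=t\log\frac3y+\frac{1-t}2\log\frac{4+4w}{(y-1)^2+4w}-\beta(3-y)
\]
is nonnegative for $0<y\le3$ and $0\le w\le\min(y,r)$. Since $(y-1)^2\le4$, the function $D$ is nonincreasing in $w$. For $y\ge r$, (\ref{side}) gives
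\[
D(y,w)\ge D(y,r)=\int_y^3(\varphi(y',r)-\beta)\,dy'\ge0 .
\]
For $y\le r$ we use $(r-1)/(r+1)\le1/2$ to get
\[
\frac d{dy}D(y,y)=\beta-\frac ty-\frac{1-t}{2(y+1)}\le\beta-\varphi(r)=0 .
\]
So $D(y,w)\ge D(y,y)\ge D(r,r)\ge0$.

For (A3), fix $w\le r$ and consider the cubic
\[
(1-t)y(y-1)-(cy-t)\big((y-1)^2+4w\big).
\]
For $y\ge3$ it is a positive multiple of $F-1$. It is positive near $-\infty$, negative on $(t/c,1)$, positive at $3$ by (A1), and negative near $+\infty$. So its zeros are simple, and exactly one exceeds $3$.
\end{proof}

The next lemma is the origin of the constant $8$.

\begin{lemma}\label{disk}
Let $\mu$ be any conjugation invariant probability measure on the disk $|\lam|\le\alpha$, where $0<\alpha^2<1/8$. Then $\mu$ is admissible with $R=R'=\sqrt3\,\alpha$.
\end{lemma}

\begin{proof}
Put $c=\alpha^2$ and measure $u,v,\lam$ in units of $\alpha$. Fix $|u|\le\sqrt3$ and write
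\[
d=3-u^2,\qquad v^2=d+\delta,\qquad q=(u-\lam)^2+d=3-2u\lam+\lam^2 .
\]
Then
\[
cF=\int\re\frac1{q+\delta}\,d\mu,\qquad \Phi(u,v)-\Phi(u,v_B(u))=\int\log\Big|1+\frac\delta q\Big|\,d\mu-c\delta .
\]
We claim that for $|\lam|\le1$
\begin{equation}\label{key}
|q-4|\le4,\qquad |1-d/q|^2\le1-d/4 .
\end{equation}
Both zeros of $q$ have modulus $\sqrt3$, so by the maximum principle we may take $\lam=e^{i\theta}$. Then $|q-4|^2=4u^2+4\sin^2\theta\le16$. Next put $X=u-2\cos\theta$ and $N=|u-\lam|^2=uX+1$. Direct expansion and the Cauchy--Schwarz inequality give
\[
|q|^2=N^2+d(X^2+1)\ge N^2+\frac{dN^2}{u^2+1}=\frac{4N^2}{4-d}.
\]
Since $|1-d/q|=N/|q|$, this proves (\ref{key}).

The first inequality in (\ref{key}) says that $\re(1/q)\ge1/8>c$, which gives (A1). For $-d\le\delta\le0$, convexity in $\delta$ and the second inequality give
\[
|1+\delta/q|^2\le1+\delta/4\le e^{\delta/4}.
\]
So $\Phi(u,v)-\Phi(u,v_B(u))\le\delta(1/8-c)\le0$, which is (A2).

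Now let $\delta>0$. By (\ref{key}), $\kappa=1/(q+\delta)$ lies in the closed disk with diameter $[1/(8+\delta),1/\delta]$. Thus
\[
\re\kappa\ge\frac1{8+\delta},\qquad \delta(8+\delta)|\kappa|^2\le(8+2\delta)\re\kappa-1 .
\]
At a zero of $F-1$ we have $\int\re\kappa\,d\mu=c<1/8$, and hence
\[
\int|\kappa|^2d\mu<\frac{2c}{8+\delta}\le2c^2\le2\int(\re\kappa)^2d\mu .
\]
Therefore $c\,\partial_\delta F=-\int\re(\kappa^2)\,d\mu<0$ at every such zero. Since $F>1$ at $\delta=0$ and $F\to0$ at infinity, (A3) follows.
\end{proof}

\section{Transformations of the Contour Integral}

This section proves the following criterion.

\begin{proposition}\label{crit}
Let $(\mu,B)$ be admissible, and let the zeros of all $p_n$ lie in a fixed compact subset of the interior of $B$. Then $P_n$ has $n$ distinct real zeros for all large $n$.
\end{proposition}

We will find $n+1$ points at which $P_n$ alternates in sign.

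\subsection{First Transform}
The value $P_n(x)$ is the mean of $p_n(x+iY)$ for a centered Gaussian $Y$ of variance $1/n$. For real $x$ the two halves of this integral are conjugate, so
\begin{equation}\label{int}
P_n(x)=\sqrt{\frac{2n}\pi}\ \im\int_\Gamma e^{n(\xi-x)^2/2}p_n(\xi)\,d\xi .
\end{equation}
The integrand is entire and real on $\R$. So $\Gamma$ may be any path that starts at a real point and ends with an upward vertical ray.

The functions $z_n=\xi+p_n'/(np_n)$ converge to $z$, with their derivatives, uniformly on a neighborhood of $E$. Hence $\mu_n$ satisfies (A1) for large $n$, and Lemma \ref{sheet} provides endpoints $x_{n,\pm}\to x_\pm$ and saddle points $\xi_n(x)$. By the uniqueness in that lemma,
\begin{equation}\label{conv}
x_n\in[x_{n,-},x_{n,+}],\quad x_n\to x\qquad\Longrightarrow\qquad \xi_n(x_n)\to\xi(x).
\end{equation}

On $E$ write the integrand as $e^{nf_n}$, where
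\[
f_n(\xi,x)=\tfrac12(\xi-x)^2+\tfrac1n\log p_n(\xi)
\]
is real on $[R,\infty)$. Then $\im f_n=\pi$ on $(-\infty,-R]$, and $\partial_\xi f_n=z_n-x$. The phase $\theta_n(x)=\im f_n(\xi_n(x),x)$ has derivative $-\im\xi_n(x)$. So it decreases strictly from $\pi$ to $0$ on $[x_{n,-},x_{n,+}]$. Define test points $x_{n,0}>\dots>x_{n,n}$ by $\theta_n(x_{n,j})=j\pi/n$. Then
\begin{equation}\label{sign}
(-1)^je^{nf_n(\xi_n(x),x)}>0\qquad\text{at }x=x_{n,j}.
\end{equation}
By (\ref{conv}) and the formula for $\theta_n'$, every open subinterval of $(x_-,x_+)$ contains a test point for all large $n$.

\subsection{Second Transform}
Fix $x\in[x_-,x_+]$ and put $\xi_*=\xi(x)$. The function
\[
h(\xi)=\tfrac12\re(\xi-x)^2+\int\log|\xi-\lam|\,d\mu(\lam)=\tfrac12\big((u-x)^2+\Phi(u,v)\big)
\]
is subharmonic in $\C$, so the set $V=\{h<h(\xi_*)\}$ is open. Near $\xi_*$ it consists of two curvilinear sectors if $x\ne x_\pm$, and of three if $x=x_\pm$. We call these sectors valleys. All upward vertical rays contained in $V$ lie in one component $V_\infty$ of $V$.

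\begin{lemma}\label{valley}
If $x_-<x<x_+$, one valley is joined within $V$ to the real axis and the other lies in $V_\infty$. If $x=x_+$, the same holds for the valleys in the directions $\pi$ and $\pi/3$, respectively.
\end{lemma}

\begin{proof}
Suppose first that $|\re\xi_*|\le R$. By (\ref{F}) and (A1)--(A3), the restriction of $h$ to the half-line $\re\xi_*+i[0,\infty)$ has a strict, nondegenerate global maximum at $\xi_*$. The two pieces of this half-line give the claim.

By reflection it remains to treat $\re\xi_*>R$. Different valleys lie in different components of $V$. Otherwise some Jordan curve in $V\cup\{\xi_*\}$ would enclose a sector where $h>h(\xi_*)$, against the maximum principle.

On the half-line $R+i[0,\infty)$, the function $h$ first increases and then decreases, by (A1) and (A3). So each point of $V$ on this half-line lies either in $V_\infty$ or in the component $V_0$ of $V$ that contains $R$. (If $R\notin V$, put $V_0=\emptyset$.)

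Follow a curve of steepest descent from $\xi_*$ into the quadrant $\{u>R,\ v>0\}$. It cannot meet the real axis, which is invariant under the gradient flow. By Lemma \ref{sheet}, $h$ has no other critical point in the closed quadrant. So the curve either reaches the half-line $u=R$ or is unbounded. In the second case it contains a point above which $F<1$, and so it lies in $V_\infty$. In both cases its valley lies in $V_0$ or $V_\infty$.

For $x<x_+$ this applies to both valleys, so one lies in each of these components. For $x=x_+$, the function $h$ increases on $[R,\xi_*]$. The valley in the direction $\pi$ thus lies in $V_0$, and the one in the direction $\pi/3$ must lie in $V_\infty$.
\end{proof}

Now let $x_n=x_{n,j}\to x$, where $j$ depends on $n$, and abbreviate $\xi_n=\xi_n(x_n)$ and $f_n=f_n(\cdot,x_n)$. We let $\Gamma$ pass through $\xi_n$ along two segments of small fixed length, whose fixed directions point into the two valleys of Lemma \ref{valley}. We complete $\Gamma$ by fixed paths in $V$, attached by segments whose lengths tend to $0$.

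Truncating the logarithm shows that
\[
\limsup_{n\to\infty}\tfrac1n\log|p_n(\zeta_n)|\le\int\log|\zeta-\lam|\,d\mu(\lam)\qquad\text{whenever }\zeta_n\to\zeta .
\]
On the far part of the vertical ray we use $|p_n(\xi)|\le(|\xi|+R')^n$. Since $\re f_n(\xi_n)\to h(\xi_*)$, the part of $\Gamma$ outside the two segments contributes $O(e^{-\delta n}|e^{nf_n(\xi_n)}|)$ for some $\delta>0$.

\subsection{Model Integral in the Bulk}
Let $x_-<x<x_+$, and take the segments in the directions $\pm iz'(\xi_*)^{-1/2}$, with the principal root. Laplace's method in (\ref{int}), together with (\ref{sign}), gives
\[
(-1)^jP_n(x_n)=\pm2\,\big|e^{nf_n(\xi_n)}\big|\,\big(\re z'(\xi_*)^{-1/2}+o(1)\big).
\]
The sign $\pm$ records which valley lies in $V_\infty$, so it depends only on $x$. By Lemma \ref{sheet}(a), $\re z'(\xi_*)^{-1/2}>0$.

\subsection{Model Integral at Edge Points}
Let $x=x_+$. Put $\kappa=z''(\xi_*)/2>0$ and $\eps_n=\im\xi_n\ge0$, so that $\eps_n\to0$. The function $z_n-x_n$ vanishes at $\xi_n$ and $\bar\xi_n$, doubly if they coincide. Hence
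\[
z_n(\xi_n+\eta)-x_n=\eta(\eta+2i\eps_n)\big(\kappa+o(1)+O(|\eta|)\big),
\]
and by integration
\[
f_n(\xi_n+\eta)-f_n(\xi_n)=\kappa\Big(\frac{\eta^3}3+i\eps_n\eta^2\Big)+\big(o(1)+O(|\eta|)\big)\big(|\eta|^3+\eps_n|\eta|^2\big).
\]
Take the segments $\arg\eta=13\pi/12$ and $\arg\eta=\pi/3$. If they are short enough, the real part of the right side is at most a negative constant times $|\eta|^3+\eps_n|\eta|^2$ on both.

Define $\ell_n>0$ by $n\kappa(\ell_n^3+\eps_n\ell_n^2)=1$. Then $\ell_n\to0$ and $1/\ell_n=O(\sqrt n)$. Pass to any subsequence on which $n\kappa\ell_n^3\to\tau\in[0,1]$. By dominated convergence, the integral in (\ref{int}) equals $\ell_ne^{nf_n(\xi_n)}(I_\tau+o(1))$, where
\[
I_\tau=\int_{\infty e^{13\pi i/12}}^{\infty e^{\pi i/3}}\exp\Big(\frac{\tau\zeta^3}3+i(1-\tau)\zeta^2\Big)d\zeta .
\]

We claim that $\im I_\tau>0$. First, $I_0=e^{\pi i/4}\sqrt\pi$. For $\tau=1$, move the incoming ray to the negative real axis. This gives $\im I_1=\sin(\pi/3)\int_0^\infty e^{-s^3/3}ds$. For $0<\tau<1$, put $k=(1-\tau)/\tau$ and move the contour to the curve $\zeta=X+iY$ with
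\[
X=Y\sqrt{\frac{Y+3k}{3Y+3k}},\qquad -k<Y<\infty .
\]
The exponent is real on this curve, so $\im I_\tau$ is the integral of a positive function with respect to $Y$. This proves the claim.

By (\ref{sign}), $(-1)^jP_n(x_n)>0$ for large $n$. The same holds for $x=x_-$. To see this, replace $p_n(\xi)$ by $(-1)^np_n(-\xi)$, whose test points are $-x_{n,n-j}$.

\subsection{Counting Sign Changes}
The sequence $x_n\to x$ was arbitrary. So every $x\in[x_-,x_+]$ lies in an open interval in which, for large $n$, the numbers $(-1)^jP_n(x_{n,j})$ are all nonzero and have one sign, independent of $n$. Finitely many of these intervals cover $[x_-,x_+]$, and hence cover $[x_{n,-},x_{n,+}]$ for large $n$. Overlapping intervals share a test point, so all the signs agree. Thus $P_n$ changes sign between any two consecutive test points. This proves Proposition \ref{crit}. \qed

\section{Proofs of the Results}

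\begin{proof}[Proof of Theorem \ref{thm2}]
Write $L=H_1$, $q=\prod_{j=1}^k(\xi^2+c_j)$ and $q_j=q/(\xi^2+c_j)$. We prove by induction on $k$ that, for all $m\ge0$, all $c_j\le m+1$ and all $x\in\C_+$,
\begin{equation}\label{ind}
L[\xi^mq]\ne0,\qquad \im\frac{L[\xi^{m+1}q_j]}{L[\xi^mq]}<0\quad(1\le j\le k).
\end{equation}
For $k=0$ this says that Hermite polynomials have real zeros.

Given $k+1$ factors, single out any one of them, say $\xi^2+c$, and let $q$ be the product of the others. By the induction hypothesis for $m+1$, $L[\xi^{m+1}q]\ne0$. Applying (\ref{rec}) to $f=\xi^{m+1}q$ gives
\[
\frac{L[\xi^m(\xi^2+c)q]}{L[\xi^{m+1}q]}
=x-(m+1-c)\frac{L[\xi^mq]}{L[\xi^{m+1}q]}-2\sum_{j=1}^k\frac{L[\xi^{m+2}q_j]}{L[\xi^{m+1}q]} .
\]
The quotients in the sum have negative imaginary part, again by the hypothesis for $m+1$. By (\ref{rec}), the remaining quotient on the right equals $(x-Q'/Q)^{-1}$ with $Q=L[\xi^mq]$. Since $Q$ has only real zeros, this also has negative imaginary part. As $c\le m+1$, the left side lies in $\C_+$. This proves (\ref{ind}) for $k+1$ factors.

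A real polynomial with no zeros in $\C_+$ has only real zeros. The last assertion of the theorem follows by rescaling, with $m=n_2$ and all $c_j=-nb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) If $b\ge0$ or $b>-t$, Theorem \ref{thm2} applies for large $n$. This settles the case $t\ge1/5$. Let $t<1/5$ and $c=-b>0$. For $t<c<\beta(t)$, use Lemma \ref{three} and Proposition \ref{crit}. Smaller values of $c$ correspond to later times by (\ref{scale}), so they follow from de Bruijn's theorem.

(b) Let $c=-b>\beta(t)$. If the claim fails, some limit point $\nu$ of the zero counting measures has compact support in $\R$. The function $\omega$ of Proposition \ref{burgers} is then analytic in $\C_+$.

By (\ref{phi2}), $F=\varphi(\xi^2/c)/c<1$ on the real ray $[\sqrt c,\infty)$. Also $F=t/c<1$ on the arc $\xi=\sqrt c\,e^{i\theta}$, $0<\theta<\pi/2$. So this arc and all large points of $\C_+$ lie in one component of
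\[
\{\xi\in\C_+:F(\xi)<1\}=\{\xi\in\C_+:z(\xi)\in\C_+\}.
\]
By analytic continuation, $\omega(z(\xi))=\xi$ on the whole component. Now let $\xi\to i\sqrt c$ along the arc. Since $t<1$, this point is a pole of $z$. Hence $z(\xi)\to\infty$ and $\omega(z(\xi))\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For every $\eps>0$ we have $b/(1+\eps)>-\beta(t)$. By Theorem \ref{thm1}(a) and (\ref{scale}), $P_n(\cdot,1+\eps)$ has only real zeros for large $n$. By Proposition \ref{burgers}, all limit points of the zero counting measures have compact support in $\R$ and have the same moments. So they coincide.

The function $\omega$ is analytic in $\C_+$ and solves the monic equation (\ref{curve}). It therefore extends continuously to $\R$, and the limit measure has density $\rho=\frac1\pi\im\omega$. From now on let $c=-b=\beta(t)$.

Suppose $t<1/5$, and put $R=\sqrt{cr}$. On the real axis $z'=1-\varphi(\xi^2/c)/c$. This is positive on $(R,\infty)$ and has a zero of order exactly two at $R$. So $\omega$ is real on $(z(R),\infty)$, and for some $C>0$
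\[
\omega(x)-R\sim C\,(x-z(R))^{1/3}\qquad\text{as }x\to z(R)\text{ in }\overline{\C_+},
\]
with the principal root. Hence $x_+=z(R)$ and $\gamma=1/3$.

Suppose $t\ge1/5$. Then $c=t$, and the curve is a composition of two Joukowski maps:
\[
z=g+\frac{1-t}g,\qquad g=\xi+\frac t\xi .
\]
Thus $\omega=J_t\circ J_{1-t}$, where $J_s(x)=\frac12\big(x+\sqrt{x^2-4s}\big)$. The map $J_s$ takes $\C_+$ into itself and $[2\sqrt s,\infty)$ increasingly onto $[\sqrt s,\infty)$.

If $t>1/5$, then $2\sqrt t>\sqrt{1-t}$. So $J_{1-t}$ reaches the branch point $2\sqrt t$ of $J_t$ at the regular point $x_+=(1+3t)/(2\sqrt t)$, and $\gamma=1/2$. If $t=1/5$, it does so at its own branch point $x_+=4/\sqrt5$. The two square roots then compose, and $\gamma=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Fix $\alpha>0$ with $\alpha^2<1/8$, and suppose that $n\Lambda_n>\alpha^{-2}$ for infinitely many $n$. By (\ref{scale}), for these $n$ there are real monic polynomials $p_n$ with zeros in $|\lam|\le\alpha$ such that $H_{1/n}p_n$ has a non-real zero. Along a subsequence $\mu_n$ converges. Lemma \ref{disk} and Proposition \ref{crit} then give a contradiction. Hence $\limsup n\Lambda_n\le8$, and (\ref{mean}) gives the statement about matrices.

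Conversely, let $c>1/8=\beta(0)$, and choose $n_2\in\{0,1\}$ with the parity of $n$. By Theorem \ref{thm1}(b) and (\ref{scale}), the polynomial $H_{1/(cn)}[\xi^{n_2}(\xi^2+1)^{n_1}]$ has non-real zeros for large $n$. So $n\Lambda_n\ge1/c$ for large $n$, and $\liminf n\Lambda_n\ge8$.
\end{proof}

\end{document}
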